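# Soft Constraints Are Hard Too: Margin-Preserving Randomization Is NP-Hard for Every Fixed Confining Penalty on Itemset Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative data mining compares a dataset with random datasets that share its margins and its known itemset frequencies. Matching the frequencies exactly is intractable, so Hanhijärvi et al. proposed to penalize deviations instead. We show that no fixed confining penalty removes the difficulty.

Let an error $s$ in a frequency cost $w\,h(s)$, where $h(0)$ is finite and $\sum_s e^{-wh(s)}<\infty$, and let the costs add. For every such $h$ and $w$, approximate sampling with exact margins is impossible in polynomial time unless $\mathbf{RP}=\mathbf{NP}$. So is telling whether a pair of items has $p$-value below 0.05 or above 0.95. This holds even when the constrained itemsets have size two or three and each item belongs to at most three of them.

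For absolute error, sampling stays hard on $m\times n$ datasets with $w\le\exp(-c\sqrt{\log mn})$. We also prove, without complexity assumptions, that for every fixed confining penalty the swap chain has exponential worst-case mixing time in $n$.

## 1 Introduction

A pattern deserves attention when the patterns found before it do not explain it. Hanhijärvi et al. [13] made this testable by sampling datasets that agree with the earlier findings.

They proved that exact agreement in margins and itemset frequencies is intractable. Their remedy, SoftRand, lets the user choose a difference measure and a weight $w$, and makes large differences unlikely. In their experiments the margins are exact, the measure is total absolute error, and the itemsets have size two or three. Is there a choice of measure and weight for which this remedy always works?

When an item occurs in many constraints, weak penalties can accumulate into a strong one. The real question therefore concerns families in which each item occurs a few times. With absolute error and small $w$, the Metropolis rule then accepts nearly every legal swap, and one would expect an easy high-temperature regime.

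We prove that in the worst case there is no such regime. The result covers every fixed additive penalty whose weights $e^{-wh(s)}$ are summable. It needs no convexity, symmetry or monotonicity. The hard datasets have very uneven row margins, as in the following example.

**Example.** Take items $A,B,C,E$ and the rows

$$0111,\quad 1011,\quad 1011,\quad 1101,\quad 1110,\quad 1000,\quad 0100,\quad 0001 .$$

In any dataset with these margins, each of the first five rows has one zero, and the other rows cover no pair. Let $z_j$ count the zeros of item $j$ in the first five rows. An itemset $X$ with at least two items has frequency $5-\sum_{j\in X}z_j$.

Write $y_j$ for the decrease of $z_j$ under randomization. Soft constraints on $AB$, $BC$ and $ACE$ say that

$$y_A+y_B\approx0,\qquad y_B+y_C\approx0,\qquad y_A+y_C+y_E\approx0 .$$

Thus $y_E=-2y_A+\zeta$, where $\zeta$ is an integer error. In a larger dataset we can repeat this step $L$ times. After division by $(-2)^L$, the accumulated error converges to $\sum_l(-2)^{-l}\zeta_l$.

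For absolute error this sum has no density, however small $w$ is. So the discreteness of the counts remains visible at scale $2^L$, where the error allowed by one further constraint is negligible. We amplify this trace of discreteness into reliable bits. Heavy-tailed errors can erase the trace, but for them a second mechanism produces bits.

**Contents of the paper.** Section 2 collects the tools and Section 3 defines the problems. Section 4 proves the hardness results. Section 5 treats the swap algorithm, and Section 6 concludes.

**Related work.** Swap randomization was developed for data mining by Gionis et al. [10]. With margins alone, sampling takes polynomial time [14], and Fu, Qin and Wang [8] proved that the swap chain mixes rapidly for all margins. De Bie [3] avoids conditioning by preserving statistics only in expectation.

The closest negative result is Theorem 1 of [13], on exact uniform sampling with exact frequencies. Our Theorem 1 contains it as a special case. Other obstructions for exact constraints appear in [16, 18]. For soft constraints on census data, Dwork, Greenewald and Raghavan [4] show that a simple chain slows down as the penalty grows. Our results concern arbitrarily weak penalties.

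For spin systems of bounded degree and fixed alphabet, weak interactions are tractable, and hardness sets in at a positive strength [20]. That theory does not apply here, because one frequency couples all the rows. Rapid mixing for certain Ising models with quadratic penalties is proved in [12, 17]. Hardness of Ising sampling under spectral restrictions is studied in [9].

We borrow three ideas. The argument that the sum in the example has no density is that of Erdős [5] for Bernoulli convolutions. Working with limits of gadgets follows the theory of functional clones [2]. The theorem of Göpfert and Mack [11], that discreteness matters in a three-dimensional height model at every temperature, suggested that small $w$ need not help.

## 2 Preliminaries

### 2.1 Notation

Let $D$ be a 0–1 dataset with $m$ rows and $n$ columns. The frequency $\operatorname{fr}(D;X)$ counts the rows with ones in all columns of $X$. The datasets with the same row and column sums as $D$ form the set $\Omega(D)$. We write $y(X)=\sum_{j\in X}y_j$, and $\hat\rho$ for the characteristic function of a law $\rho$.

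A law on $\mathbb R$ is *log-concave* if it is a point mass or has a log-concave density. This class is closed under weak limits [1].

### 2.2 Poisson Weights

For an integer $a\ge0$ and a real $\mu>0$, let $q_{a,\mu}(y)$ be proportional to $\mu^{a-y}/(a-y)!$ for integers $y\le a$, and zero for $y>a$. We scale it to have maximum 1. Multiplying ratios of consecutive values gives

$$1-y^2/R\le q_{R,R}(y)\le1. \tag{1}$$

Fix $\kappa>0$ and $c\in\mathbb R$, and put $\mu=\lceil Q^2/(2\kappa)\rceil$ and $a=\mu+\lfloor cQ\rfloor$. The local limit theorem for the Poisson distribution gives

$$\sup_y\left|q_{a,\mu}(y)-e^{-\kappa(y/Q-c)^2}\right|\to0\qquad(Q\to\infty). \tag{2}$$

### 2.3 A Gap Problem

We use the following known fact. *For every $\varepsilon>0$ there is a degree bound for which the following is NP-hard. Given a graph obeying that bound and a partition of its vertices into $s$ cliques, distinguish whether its largest independent set has size $s$ or size at most $\varepsilon s$.*

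Indeed, parallel repetition [19] applied to 3SAT-5 [6] gives hardness for two-variable constraint systems of bounded degree and alphabet, with completeness 1 and soundness $\varepsilon$. As in [7], take a vertex for each satisfying assignment of each constraint, and join conflicting vertices.

## 3 Problem Statement

A *kernel* is a function $f:\mathbb Z\to[0,\infty)$ with $f(0)>0$ and $\sum_sf(s)<\infty$. We normalize the sum to 1. A penalty $w\,h$ is *confining* if $e^{-wh}$ is a kernel. The value $h=\infty$ is allowed.

An *instance* consists of a dataset $D$ and a family $\mathcal F$ of itemsets. We call the family, and the instance, *sparse* if each itemset has size two or three and each item belongs to at most three itemsets.

**Problem 1 (SoftSample).** Given an instance, sample $\hat D\in\Omega(D)$ from

$$\pi(\hat D)\propto\prod_{X\in\mathcal F}f\big(\operatorname{fr}(\hat D;X)-\operatorname{fr}(D;X)\big).$$

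The problem ItemsetMarginsSoft of [13] is the case $f(s)\propto e^{-w|s|}$. Their exact problem is the case $f=\mathbf 1_{\{0\}}$. Squared error, Huber loss, hard tolerance windows and Cauchy weights are also covered.

One might hope to assess a pattern without sampling, so we also consider the assessment itself. Let $p(X)=\pi\{\operatorname{fr}(\hat D;X)\ge\operatorname{fr}(D;X)\}$, and fix $0<\alpha<1/2$.

**Problem 2 (SoftSignificance).** Given an instance and a pair of items $X\notin\mathcal F$, distinguish $p(X)\le\alpha$ from $p(X)\ge1-\alpha$.

## 4 Complexity Results

**Theorem 1.** *Fix any kernel $f$ and any $0<\alpha<1/2$. Suppose that a randomized polynomial-time algorithm does one of the following on all sparse instances:*

*(a) it solves SoftSample within total variation distance $1-\alpha$;*

*(b) it solves SoftSignificance with error probability at most $1/3$.*

*Then $\mathbf{RP}=\mathbf{NP}$.*

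For absolute error, the tolerance $1/w$ may even grow faster than every power of $\log mn$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $f(s)\propto e^{-w|s|}$, with $w$ part of the input. Suppose that a randomized polynomial-time algorithm solves SoftSample within total variation distance $1/2$ on all sparse instances with $w\le\exp(-c\sqrt{\log mn})$. Then $\mathbf{RP}=\mathbf{NP}$.*

We first translate datasets into systems of integer variables. We then build a fair coin from an arbitrary kernel, and use coins to simulate Boolean equations.

### 4.1 Systems of Integer Variables

A *system* consists of a set $V$ of integer variables, a sparse family $\mathcal F$ of subsets of $V$ called constraints, and a weight $q_j$ for each variable. A weight is either a Poisson weight $q_{a_j,\mu_j}$ or *flat*, meaning identically 1. The law of the system is

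$$P(y)\propto\prod_{j\in V}q_j(y_j)\prod_{X\in\mathcal F}f(y(X)).$$

The total weight is positive, because $y=0$ contributes. It will be finite in all our constructions.

A system is *proper* if no weight is flat and all $\mu_j$ are rational. The law of a fixed system can be approximated in total variation by that of a proper one. To do so, replace flat weights by $q_{R,R}$, use (1) and dominated convergence, and then perturb the $\mu_j$.

**Lemma 3.** *Consider a proper system with $|V|\ge2$, and let $S$ bound $|V|$, $1/f(0)$ and all $a_j,\mu_j,1/\mu_j$. In time polynomial in $S$ and the input length, we can construct a dataset $D$ with columns $V\cup\{0\}$ and $S^{O(1)}$ rows with the following properties. Each $\hat D\in\Omega(D)$ determines a vector $y\in\mathbb Z^V$, with $y_j$ read from column $j$, and*

$$\operatorname{fr}(\hat D;X)-\operatorname{fr}(D;X)=y(X)\qquad(X\subseteq V,\ |X|\ge2).$$

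*For the instance $(D,\mathcal F)$, every event $A$ concerning $y$ satisfies*

$$\tfrac12\big(P(A)-e^{-S^2}\big)\le\pi(A)\le2P(A).$$

*Proof.* Let $R$ be an integer chosen below. Put $a_0=R$, $k_0=0$, $k_j=\lceil R^2/\mu_j\rceil$ for $j\in V$, and $M=R+\sum_{j\in V}a_j$. Take $M$ long rows of margin $n-1$ and $M+\sum_jk_j$ short rows of margin 1. Give column $j$ the margin $M+k_j$.

Let $z_j$ count the zeros of column $j$ in the long rows. The margins say that $\sum_jz_j=M$ and that column $j$ has $z_j+k_j$ ones in the short rows. Hence the number of datasets with a given $z$ is proportional to

$$\prod_j\frac1{z_j!\,(z_j+k_j)!}.$$

Let $D$ be a dataset with $z=a$, and put $y_j=a_j-z_j$. An itemset with at least two items has frequency $M-z(X)$, which proves the identity.

Multiply the last display by the constant $R^{2M}\prod_jk_j!$. Since $z_0=R+y(V)$, we obtain $\pi(y)\propto P(y)\Theta(y)$, where

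$$\Theta(y)=q_{R,R}(-y(V))^2\prod_{j\in V}\prod_{i=1}^{z_j}\frac{R^2}{\mu_j(k_j+i)}\in[0,1].$$

Under $P$, the $z_j$ are independent Poisson variables reweighted by a factor at most 1. The normalizing constant is at least the contribution of $z=a$, which is $\exp(-S^{O(1)})$. The Poisson tail bound therefore gives $B=S^{O(1)}$ with $P\{z(V)>B\}\le e^{-S^2}$.

By (1), we can choose $R=S^{O(1)}$ so that $\Theta\ge3/4$ whenever $z(V)\le B$. Then $1/2\le\mathbb E_P\Theta\le1$, and both inequalities follow. ∎

The next lemma performs integer arithmetic, with errors, inside a sparse family.

**Lemma 4.** *Let $Y_1,\dots,Y_k$ be variables of a system, each in at most two constraints. Let $\ell_1,\dots,\ell_t$ be nonzero integer linear forms. We can add constraints and flat variables so that:*

1. *The old variables keep their law. The values $y(X)$ of the new constraints, called noises, have law $f$ and are independent of each other and of the old variables.*
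2. *There are new variables $Z_i$, each in one constraint, such that $Z_i-\ell_i(Y)$ is a fixed integer combination of noises.*

*The size of the addition and all coefficients are $O(\sum_i\|\ell_i\|_1)$.*

*Suppose also that $\|\ell_i\|_1\le d$ and that each $Y_v$ occurs in at most $d$ forms. Then each new variable combines $O_d(1)$ inputs and noises, with coefficients $O_d(1)$. Each input or noise affects $O_d(1)$ of the $Z_i$.*

*Proof.* Add a flat variable $u$ together with one constraint $\{u,v\}$ or $\{u,v,v'\}$. Changing variables from $u$ to the value $e$ of this constraint gives $u=-v+e$ or $u=-v-v'+e$, where $e$ is an independent noise. So we can negate and add.

Let $t_v$ be the sum of the absolute coefficients of $Y_v$ in all the forms. A chain of $2t_v$ negations supplies $t_v$ noisy copies of each of $Y_v$ and $-Y_v$. Each copy can join one more constraint.

For each form, add the required copies one at a time, negating after each addition to restore the sign. Two final negations give $Z_i$. The stated bounds follow from this construction. ∎

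### 4.2 A Coin from Any Kernel

A *gadget* is a system with an output variable $Y$ that lies in at most two constraints. A law $\rho$ on $\mathbb R$ is *attainable* if $Y/Q$ converges in law to $\rho$ along some sequence of gadgets and integers $Q\to\infty$. A fixed number of noises, divided by $Q$, tends to zero in probability. This is where summability of $f$ is used.

**Lemma 5.** *Attainable laws have the following properties. Here $\kappa,\lambda>0$ and $\theta\in\mathbb R$.*

*(a) They are closed under weak limits and increasing affine maps.*

*(b) If the laws of $Y/Q$ converge vaguely to a nonzero measure $\rho$, then the normalizations of $e^{\theta u-\kappa u^2}\rho(du)$ and of $\rho$ are attainable.*

*(c) Let $\rho$ be attainable and $G(u)=\int e^{-\lambda(u-v)^2}\rho(dv)$. For each integer $K\ge1$, the law with density proportional to $G(u)^Ke^{\theta u-\kappa u^2}$ is attainable.*

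*Proof.* (a) Weak limits follow by a diagonal argument, and dilations by changing $Q$. To translate by $c$, use Lemma 4 to add a variable with parameters $\mu=\lceil|c|Q\rceil+1$ and $a=\mu+\lfloor cQ\rfloor$. After division by $Q$, it tends to $c$ in probability.

(b) Make a noisy copy $Z$ of $Y$, give it the appropriate weight from (2), and output $Z$. A Gaussian factor vanishes at infinity, so vague convergence becomes weak convergence after reweighting. For the second assertion, put $\theta=0$ and let $\kappa\to0$.

(c) Take $K$ disjoint copies of the gadget, with outputs $Y_1,\dots,Y_K$. Take a further Poisson variable $Y_0$ whose scaled limit has density proportional to $e^{\theta u-\kappa u^2}$. Use Lemma 4 to form $Y_0-Y_i$ for each $i$, and a copy of $Y_0$ as output.

Give each difference a weight (2) that tends to $e^{-\lambda u^2}$. These weights are bounded and converge uniformly. In the limit, integrating out each $Y_i$ contributes one factor $G$. ∎

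The next lemma is the central step.

**Lemma 6.** *For every kernel, some attainable law is not log-concave.*

*Proof.* In both cases below, start with a variable $Y_0$ of weight $q_{1,1}$.

*Case 1: $\sum_sf(s)e^{t|s|}<\infty$ for some $t>0$.* Then $\hat f$ is analytic and $\hat f(0)=1$, so $\hat f$ has finitely many zeros modulo $2\pi$. Each zero has the form $2\pi j/r^l$ for at most one prime $r$. Choose a prime $r$ for which no zero has this form.

Repeated use of Lemma 4 gives $Y_l=rY_{l-1}+\zeta_l$. The $\zeta_l$ are independent copies of a fixed integer combination $\zeta$ of noises. Thus the law $\rho$ of

$$\lim_{L\to\infty}Y_L/r^L=Y_0+\sum_{l\ge1}r^{-l}\zeta_l$$

is attainable. Since $Y_0$ and $\zeta$ are integer-valued,

$$\hat\rho(2\pi r^j)=\prod_{l\ge1}\hat\zeta(2\pi r^{-l})\qquad\text{for every }j\ge0.$$

No factor vanishes, by the choice of $r$. Also $|1-\hat\zeta(\theta)|\le|\theta|\,\mathbb E|\zeta|$, so the product is nonzero. By the Riemann–Lebesgue lemma, $\rho$ has no density. It is not a point mass, because the independent summand $Y_0$ is not constant. Hence it is not log-concave.

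*Case 2: $\sum_sf(s)e^{t|s|}=\infty$ for every $t>0$.* Two negations give $Y=Y_0-e_1+e_2$. Its law $\psi$ satisfies $\sum_y\psi(y)e^{ty}=\infty$ for all $t>0$. For $t\ge0$, give $Y$ the weight $q_{a,ae^{-t}}$. Its law $\rho_t$ is then the normalization of

$$\psi(y)\,q_{a,a}(y)\,e^{ty},\qquad y\le a. \tag{3}$$

Call a pair $(t,Q)$, with $Q$ a positive integer, a *split* if

$$\rho_t\{y\le Q/100\}\ge\tfrac14\qquad\text{and}\qquad\rho_t\{y\ge Q\}\ge\tfrac14 .$$

We first find splits with large $Q$. Choose $Q_0$ with $\psi\{|y|\le Q_0/100\}>0.9$, and let $0\le t\le1/(10Q_0)$. For large $a$, the measure (3) gives mass at least $0.8$ to $\{|y|\le Q_0/100\}$ and at most $1.2$ to $\{y<Q_0\}$. Its mass on $\{y\ge Q_0\}$ is below $0.1$ at $t=0$. At $t=1/(10Q_0)$ this mass tends to infinity with $a$, by Fatou's lemma. So for large $a$ it equals 1 at some $t$, and then $(t,Q_0)$ is a split.

Fix such an $a$. Every split has $Q\le a$, so we may take a split $(t,Q)$ with $Q$ maximal. Maximality gives $\rho_t\{y>Q\}<1/4$. We claim that

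$$\rho_t\{y\ge100Q\}\le1/8 .$$

Otherwise, raise $t$ to a value $t'$ at which this probability is $1/4$. The ratio $\rho_{t'}/\rho_t$ is increasing in $y$, and its average on $\{y\ge100Q\}$ is below 2. So it is below 2 to the left of that set. The interval $(Q,100Q)$ had probability below $1/8$, and now has probability below $1/4$. Therefore $\rho_{t'}\{y\le Q\}>1/2$. This makes $(t',100Q)$ a split, a contradiction.

It follows that $\rho_t[Q,100Q]\ge1/8$. Now let $Q_0\to\infty$, with $a$ large each time. Increasing $t$ moves mass to the right, so

$$\rho_t\{y<-Q/100\}\le\rho_0\{y<-Q_0/100\}\to0 .$$

Take a vaguely convergent subsequence of the laws of $Y/Q$. Lemma 5(b) gives an attainable law $\rho$ with

$$\rho[-0.01,\,0.01]\ge1/4,\qquad\rho[1,100]\ge1/8 .$$

This law is not a point mass. A log-concave density for it would be at least $100/8$ somewhere in the first interval, and at least $1/800$ somewhere in the second. The mass between these two points would be at least

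$$0.99\int_0^1\frac{100^{1-2v}}8\,dv>1,$$

which is impossible. ∎

**Lemma 7.** *For every kernel, the uniform law on $\{0,1\}$ is attainable.*

*Proof.* Take $\rho$ from Lemma 6. Its Gaussian smoothings converge weakly to it, so for some $\lambda$ the function $G$ of Lemma 5(c) is not log-concave. For small $\kappa>0$, the function $\log G(u)-\kappa u^2$ is still not concave.

For some $\theta$, the function

$$g(u)=\log G(u)-\kappa u^2+\theta u$$

has at least two global maximizers. Otherwise the maximizer would be continuous in $\theta$ and would range over all of $\mathbb R$. The graph of $\log G-\kappa u^2$ would then have a supporting line at every point, forcing concavity.

Fix this $\theta$. The set $\mathcal M$ of maximizers is finite, because $g$ is analytic and tends to $-\infty$ in both directions. Choose $c\notin\mathcal M$ between its extreme points.

By Lemma 5(c), the density proportional to $\exp(Kg(u)+s_Ku)$ is attainable for any $s_K$. Choose $s_K$ so that its median is $c$. Then $s_K/K\to0$. Indeed, for $\delta>0$ all maximizers of $g(u)+\delta u$ are at least $\max\mathcal M$. If $s_K\ge\delta K$ infinitely often, the mass to the left of $c$ would tend to zero along that subsequence. The case $s_K\le-\delta K$ is symmetric.

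These laws therefore concentrate on $\mathcal M$. A subsequential limit is attainable and has finite support, with mass $1/2$ on each side of $c$.

Let $u_0<u_1$ be consecutive atoms of this limit. Reweight it by

$$\exp\big(\theta'u-\kappa'(u-u_0)(u-u_1)\big),$$

choosing $\theta'$ to equalize these two atoms. As $\kappa'\to\infty$, all other atoms disappear. An affine map finishes the proof. ∎

### 4.3 Simulating Boolean Equations

Consider equations $\ell_i(x)=b_i$ with integer coefficients on $x\in\{0,1\}^k$. Call them *$d$-bounded* if $0<\|\ell_i\|_1\le d$, $|b_i|\le d$, and each bit occurs in at most $d$ equations. Put

$$H(x)=\sum_i(\ell_i(x)-b_i)^2,\qquad H_*=\min_xH(x).$$

**Lemma 8.** *For each $d$ there is a constant $C$ with the following property. Fix a kernel and an integer $K\ge1$. There are an integer $Q\ge K$ and a polynomial-time map from $d$-bounded equations to proper systems with $O(k)$ variables, whose weights come from a fixed finite list.*

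*The system contains variables $Y_v$ and $Z_i$. Put $x_v=\mathbf 1\{Y_v>Q/2\}$, and let $\beta$ count the indices $i$ with $|Z_i/Q-\ell_i(x)|>1/8$. Then for every $t\ge0$ and every minimizer $x^*$ of $H$,*

$$P\{H(x)+\beta\ge H_*+t\}\le e^{Ck-Kt},\qquad P\{x=x^*\}\ge e^{-Ck}.$$

*Proof.* Constants denoted by $C$ depend only on $d$, and may increase from line to line. We choose a small $\delta>0$ depending on $d$ and $K$, then a large $Q$, and then a large $R$.

By Lemma 7, for arbitrarily large $Q$ there is a proper gadget with

$$P\{|Y/Q-j|\le\delta\}\ge(1-\delta)/2\qquad(j=0,1).$$

Take $k$ copies, with outputs $Y_v$, and apply Lemma 4 to the forms $\ell_i$. Let $P_0$ be the resulting law. Under $P_0$, the outputs and the new noises are at most $Ck$ independent random variables.

Call an output *bad* if $Y_v/Q$ is farther than $\delta$ from $\{0,1\}$. Call a noise *bad* if its absolute value exceeds $\delta Q$. For large $Q$, each is bad with probability at most $\delta$. Let $\nu$ be the number of bad outputs and noises.

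Give $Z_i$ the weight (2) with $\kappa=K$ and $c=b_i$. Give the remaining flat variables the weight $q_{R,R}$. The final law is $P\propto WP_0$, where $W\le1$ is the product of the new weights.

Suppose that nothing bad affects $Z_i$. Then $|Z_i/Q-\ell_i(x)|\le C\delta\le1/8$. For small $\delta$ and large $Q$, the weight of $Z_i$ is also within a factor 2 of $\exp(-K(\ell_i(x)-b_i)^2)$. At most $C\nu$ indices are affected by something bad, and each contributes at most $4d^2+1$ to $H+\beta$. Hence

$$\mathbb E_0\big[We^{K(H+\beta)}\big]\le e^{Ck}\,\mathbb E_0e^{CK\nu}\le e^{Ck}\big(1+\delta e^{CK}\big)^{Ck}\le e^{2Ck}, \tag{4}$$

provided that $\delta\le e^{-CK}$.

The event $\{x=x^*,\ \nu=0\}$ has $P_0$-probability at least $3^{-Ck}$. On it, all variables added by Lemma 4 have absolute value at most $CQ$. By (1), each factor $q_{R,R}$ is then at least $1/2$ for large $R$. Thus

$$\mathbb E_0\big[W\mathbf 1\{x=x^*\}\big]\ge e^{-Ck-KH_*}. \tag{5}$$

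The first assertion follows from (4), (5) and Markov's inequality. Inequality (4) also gives $\mathbb E_0W\le e^{2Ck-KH_*}$, and with (5) this proves the second assertion.

The gadget and all parameters are independent of the input equations, so they can be built into the reduction. ∎

### 4.4 Proof of Theorem 1

Choose $\varepsilon\le\alpha/50$ with $1/\varepsilon$ an integer, and take a graph with $s$ cliques from Section 2.3. Introduce a bit for each vertex and each edge. Impose

$$x_u+x_v+x_{uv}=1\quad\text{for each edge }uv,\text{ repeated }1/\varepsilon\text{ times},$$

$$\sum_{v\in A}x_v=1\quad\text{for each of the }s\text{ cliques }A.$$

These equations are $d$-bounded for a constant $d$, and have $k=O(s)$ bits. Apply Lemma 8, and write $Z_A$ for the variable of the equation of $A$.

Add an isolated variable $o$ with weight $q_{0,Q/2}$. By Chebyshev's inequality, $|o/Q+1/2|\le1/4$ except with probability $8/Q\le8/K$. Lemma 3 now gives a sparse instance of polynomial size. If $K$ is a large enough constant, then with $\pi$-probability at least $1-\varepsilon$,

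$$H(x)+\beta\le H_*+\varepsilon s\qquad\text{and}\qquad|o/Q+1/2|\le1/4. \tag{6}$$

Let $X_A$ be the pair of items corresponding to $Z_A$ and $o$. It is not in $\mathcal F$, and $p(X_A)=\pi\{Z_A+o\ge0\}$.

Suppose that the graph has an independent set of size $s$. Then $H_*=0$. Under (6), all but $\varepsilon s$ cliques have $Z_A\ge7Q/8$, and so $Z_A+o>0$. The average of $p(X_A)$ over the cliques is therefore at least $1-2\varepsilon$.

Suppose instead that every independent set has size at most $\varepsilon s$. Setting vertex bits to 0 and edge bits to 1 shows that $H_*\le s$. Under (6), at most $2\varepsilon s$ edges violate their equations, so at most $3\varepsilon s$ vertex bits are 1. Also $\beta\le\varepsilon s$. Thus all but $4\varepsilon s$ cliques have $Z_A\le Q/8$, and so $Z_A+o<0$. The average of $p(X_A)$ is at most $5\varepsilon$.

By Markov's inequality, at least nine tenths of the pairs have $p(X_A)\ge1-\alpha$ in the first case, and at least nine tenths have $p(X_A)\le\alpha$ in the second. An algorithm for (b), amplified and followed by a majority vote over the pairs, distinguishes the cases. This gives $\mathbf{NP}\subseteq\mathbf{BPP}$, and hence $\mathbf{NP}=\mathbf{RP}$.

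An algorithm for (a) returns a dataset satisfying (6) with probability at least $\alpha-\varepsilon$. Read off its vertex bits, and delete one endpoint of every edge with two selected endpoints. In the first case, (6) leaves an independent set of size at least $(1-2\varepsilon)s>\varepsilon s$. In the second case no such set exists. Repetition gives $\mathbf{NP}=\mathbf{RP}$. ∎

The same argument applies to the column sums that determine cluster centers, if clusters may overlap.

**Corollary 9.** *Fix a kernel $f$ and $0<\alpha<1/2$. Consider two-column datasets with a family of row sets, called clusters, such that each row lies in at most three clusters. Preserve the margins exactly, and weight the error in each column sum of each cluster by $f$. Unless $\mathbf{RP}=\mathbf{NP}$, this distribution cannot be sampled within total variation distance $1-\alpha$ in polynomial time.*

*Proof.* Use systems with kernel proportional to $f(s)f(-s)$, and change Lemma 3 as follows. Give every row margin 1. Represent variable $j$ by a group of $k_j=\lfloor R\mu_j\rfloor$ rows, of which $z_j$ have their one in the first column. Add a group of $k_0=R(R+1)$ rows. In $D$, put $z_j=a_j$ and $z_0=R$. Each constraint $X$ becomes the union of its groups, and its two errors are $\pm y(X)$.

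The weight of $z$ before the penalty is proportional to $\prod_j\binom{k_j}{z_j}R^{-z_j}$. For $j\ne0$, the factor is at most $\mu_j^{z_j}/z_j!$. For $j=0$, it is maximal at $z_0=R$. When $z(V)\le B$, the product of these upper bounds has relative error $(BS)^{O(1)}/R$. So the probability bounds of Lemma 3 hold, and the proof of Theorem 1(a) applies. ∎

### 4.5 Proof of Theorem 2

The limits in Section 4.2 give no bound on gadget size, so we use an explicit construction. We reduce from finding a maximum cut in a graph on $k$ vertices, with $k$ large. Here "polynomial" means $k^{O(1)}$. Put $w=1/\lceil e^{\sqrt{\log k}}\rceil$. Then

$$\hat f(\theta)=\frac1{1+\sigma^2(1-\cos\theta)},\qquad\sigma^2=\frac1{\cosh w-1},\qquad1\le\sigma^2w^2\le2 .$$

Let $Q=2^L\ge4\sigma^2$ be chosen below, and put $T=\lceil w^2Q^2\rceil$. Thus $1\le T\sigma^2/Q^2\le3$.

*A periodic test.* To *halve* a variable $y$, add flat variables $u,u',u''$ and the constraints $\{u,u'\}$, $\{u',u''\}$ and $\{u,u'',y\}$. Their values $e_1,e_2,e_3$ determine the new variables, with

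$$2u=e_1-e_2+e_3-y .$$

So halving amounts to drawing three noises and conditioning on the right side being even. Its output is $u$.

To *test* a variable $Z$, apply $T$ negations and then $L$ halvings. The family stays sparse. The parity conditions together form one congruence modulo $Q$. By Fourier inversion, its probability given $Z$ is $G(Z)/Q$, where

$$G(z)=\sum_{-Q/2<j\le Q/2}c_j\cos\frac{2\pi jz}Q,\qquad c_j=\hat f\Big(\frac{2\pi j}Q\Big)^T\prod_{l=0}^{L-1}\hat f\Big(\frac{2\pi j2^l}Q\Big)^3 .$$

We have $c_0=1$. Since $1-\cos(2\pi j/Q)\ge8j^2/Q^2$ in this range,

$$0<c_j\le(1+8\sigma^2|j|/Q^2)^{-T}\le e^{-4|j|}.$$

In the other direction,

$$c_1\ge e^{-60}\prod_{l\ge1}(1+2\pi^2\sigma^24^{-l})^{-3}\ge e^{-O(\log^2\sigma)}\ge\eta,$$

where $1/\eta$ is a fixed integer power of $k$, independent of $Q$.

Hence $0.96\le G\le1.04$. The $Q$-periodic function $g=\log(G(0)/G)$ satisfies

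$$|g'|\le1/Q,\qquad g(z)\ge\eta\,\big(\operatorname{dist}(z,Q\mathbb Z)/Q\big)^2. \tag{7}$$

In particular, $\gamma=g(Q/2)\ge\eta/4$.

*The system.* Put $K=k^2/\eta$ and $K'=k^3K^2/\eta$. Give each vertex a variable $Y_v$ of weight $q_{Q^2,Q^2}$, and take a variable $o$ of weight $q_{Q/2,1}$. Use Lemma 4 to form $K'$ copies of $2Y_v$ for each vertex, and $K$ copies of $Y_u+Y_v+o$ for each edge. Call the law at this stage $P_0$. Then test every copy.

With zero noises in Lemma 4 and $o=Q/2$, the tests would reweight $P_0$ by $e^{-\mathcal E(Y)}$, where

$$\mathcal E(Y)=K'\sum_vg(2Y_v)+K\sum_{uv}g(Y_u+Y_v+Q/2).$$

By (7), the actual exponent differs from $\mathcal E$ by at most $\Xi/Q$. Here $\Xi$ is a polynomial multiple of $|o-Q/2|+\sum|e|$, the sum running over the noises of Lemma 4.

Under $P_0$, the variable $\Xi$ is independent of $Y$, and its law does not depend on $Q$. It has polynomially many independent terms, each with exponential tails at a polynomial scale. So we can choose a polynomial $Q$ with $\mathbb E_0e^{\Xi/Q}\le2$. Jensen's inequality then gives $\mathbb E_0e^{-\Xi/Q}\ge1/2$.

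*Reading the cut.* Round each $Y_v$ to a nearest multiple of $Q/2$, moving it by $\delta_vQ$. The parities of these multiples define a cut. Let $U$ be its number of uncut edges, and $U_*$ the minimum possible number. By (7),

$$\mathcal E(Y)\ge K\gamma U+\sum_v\big(4\eta K'\delta_v^2-Kk\delta_v\big)\ge K\gamma U-1 .$$

An optimal cut gives a vector in $\{0,Q/2\}^k$ with $\mathcal E=K\gamma U_*$. By (1) and Stirling's formula, its $P_0$-probability is at least $(4Q)^{-k}$. Since $K\gamma\ge k^2/4$,

$$P\{U>U_*\}\le4e\,(4Q)^ke^{-k^2/4}\to0 .$$

*Removing flat weights.* The law $P$ arises from independent Poisson variables and noises by conditioning on all tests succeeding. With $t$ tests, this event has probability at least $(2Q)^{-t}$. Every variable is at most a polynomial multiple of the total absolute value of these independent variables. Their exponential tails therefore give a polynomial $B$ with $P\{\max_j|y_j|\le B\}\ge3/4$.

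Replace each flat weight by $q_{R,R}$. By (1), a polynomial $R$ makes the product of these weights at least $3/4$ on that event. So the replacement at most doubles any probability.

Lemma 3 now gives a sparse instance with $mn\le k^C$, for an absolute constant $C$, whose samples encode a maximum cut with probability $1-o(1)$. The assumed algorithm finds one with probability $1/2-o(1)$, which implies $\mathbf{RP}=\mathbf{NP}$. Finally, $w\le\exp(-\sqrt{(\log mn)/C})$, so we may take $c=C^{-1/2}$. ∎

## 5 Algorithms

The algorithm Itemset-Swap of [13] proposes a swap and applies the Metropolis rule. On a sparse instance, a swap changes at most six constrained frequencies, each by at most two. For absolute error, every legal swap is therefore accepted with probability at least $e^{-12w}$. The next theorem shows that such a high acceptance rate does not imply rapid mixing.

**Theorem 10.** *For every kernel there is $c>0$ with the following property. For infinitely many $n$, there is a sparse instance with $n$ columns and $n^{O(1)}$ rows on which every Markov chain with stationary law $\pi$ that changes at most $cn$ columns per step has worst-start mixing time at least $e^{cn}$.*

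*Proof.* Take a cubic expander on $k$ vertices, and impose $x_u-x_v=0$ on its edges. Apply Lemmas 8 and 3, so that $n=\Theta(k)$. Define three sets of datasets by

$$A_-=\{|x|<k/3\},\qquad A_0=\{k/3\le|x|\le2k/3\},\qquad A_+=\{|x|>2k/3\},$$

where $|x|$ counts the ones in $x$.

The two constant vectors minimize $H$, so $\pi(A_\pm)\ge e^{-Ck}/4$ for large $k$. Expansion gives $H\ge\delta k$ on $A_0$, for an absolute $\delta>0$. Hence $\pi(A_0)\le2e^{Ck-\delta Kk}$.

A step that changes at most $k/3$ columns cannot go directly between $A_-$ and $A_+$. One of these two sets has probability at most $1/2$. Its conductance is at most $8e^{2Ck-\delta Kk}$, which is below $e^{-k}/4$ for a large constant $K$. The mixing time is at least one quarter of the inverse conductance [15, Chapter 7], and so at least $e^k$. ∎

## 6 Conclusions

With exact margins, no fixed additive confining penalty makes itemset randomization tractable in the worst case, unless $\mathbf{RP}=\mathbf{NP}$. The obstruction extends to deciding whether a single pair of items is significant. Light-tailed errors retain the discreteness of the counts, and heavy-tailed errors split into separated regimes. Either effect is enough to build bits.

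The law of a proper system is also the posterior of independent Poisson counts $z_j$, given the observations $z(X)+e_X=a(X)$ with independent errors of law $f$. So the proof of Theorem 1(a) also shows that sampling this posterior is hard for every fixed integer noise law with $f(0)>0$, even when each count enters at most three observations.

Our itemset instances use row margins $1$ and $n-1$, and the results do not say that typical datasets are hard. We leave open the case of pair constraints alone and the case in which each item occurs in at most two itemsets. We also do not know how fast $w$ must vanish before absolute error becomes tractable.
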